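# How Rotary Embeddings Move the Query–Key Threshold for Gradient Explosion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the input gradient of a wide, randomly initialized attention layer with rotary position embeddings (RoPE) explodes. Write the query–key (QK) scale as $\sigma_{qk}^4=\lambda\ln T$, where $T$ is the sequence length. Earlier analysis without positional encoding proposes $\lambda=2$ as an upper reference. RoPE makes the logits log-correlated, and this changes the answer when tokens and upstream gradients are positively correlated. For a RoPE base comparable to $T$, we find the exact thresholds for the expected and the typical backward gain at every token correlation $c\in(0,1)$. Both equal $2$ precisely when $c\le 1/2$. For larger $c$, gradients explode polynomially in $T$ while attention is still diffuse. The smallest thresholds over $c$ are $4/3$ in expectation and $24-16\sqrt2$ in probability. If the base grows faster than $T$, the expected gain diverges for every $\lambda>0$.

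## 1 Introduction

Large QK weights concentrate attention on a few keys (Giorlandino & Goldt, 2026). Anonymous (2026) shows that the backward gain diverges past the same boundary, and proposes $(2\ln T)^{1/4}$ as an upper reference for $\sigma_{qk}$ on weakly correlated inputs. Since token correlation lowers the effective logit variance in that theory, the first layer is taken to impose the strictest requirement.

That theory has no positional encoding, whereas the language models that test it use RoPE (Su et al., 2021), with base $10^4$ at length $4096$. The omission looks harmless, because rotation preserves the law of each logit. The gradient recurrence, however, sums the overlaps of all pairs of attention rows, and these depend on the joint law. We therefore ask: *does RoPE change the QK scale at which gradients explode?*

It does, through a mechanism that no single row reveals. Correlated queries favor the same keys. A key can then collect a large gradient from many rows, although none of them gives it much weight. RoPE weakens the agreement between distant queries, and its geometric frequencies make the agreement decay logarithmically with distance. The resulting sums belong to the theory of Gaussian multiplicative chaos (Kahane, 1985).

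We first derive the gain with RoPE, without decoupling assumptions (Theorem 3.1). Our main result locates its transitions when the base is comparable to $T$ (Theorem 4.1). It confirms the proposed reference up to $c=1/2$ and lowers it beyond. Finally, we show that slower rotation leaves no safe $\lambda>0$ (Theorem 5.1). Appendix A discusses further related work.

## 2 Preliminaries

**Attention and initialization.** We study one head of full attention on tokens $x_1,\dots,x_T\in\mathbb R^d$:
$$
q_t=W_Q^\top x_t,\quad k_s=W_K^\top x_s,\quad G_{ts}=q_t^\top O_{s-t}k_s/\sqrt{d_h},\quad a_t=\operatorname{softmax}(G_t).
$$
Output $t$ is $\sum_s a_{ts}W_V^\top x_s$. The matrix $O_n$ rotates the $j$th coordinate plane of $\mathbb R^{d_h}$ by the angle $n\omega_j$. Weight entries are independent centered Gaussians, with variance $\sigma^2/d$ in $W_Q,W_K$ and $1/d$ in $W_V$. We set
$$\sigma^4=\sigma_{qk}^4=\lambda\ln T,\qquad J_t=\operatorname{Diag}(a_t)-a_ta_t^\top .$$

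**Frequencies.** As $d_h\to\infty$, the empirical law of the $\omega_j\ge0$ is assumed to converge to a law $\pi$. Put $\kappa(n)=\int\cos(n\omega)\,\pi(d\omega)$. For RoPE with base $b$, we have $\omega_j=b^{-2j/d_h}$ and $\pi(d\omega)=d\omega/(\omega\ln b)$ on $[1/b,1]$.

**Token and gradient geometry.** Let $y_t$ be the upstream gradient at output $t$, and let $\dot x_t$ be the resulting input gradient. We use the symmetric geometry of Anonymous (2026).

**Assumption 2.1.** The vectors $x_t,y_t$ are deterministic, and for fixed $c\in(0,1)$ and $\dot c\in(0,1]$,
$$\langle x_t,x_s\rangle/d=C_{ts}:=c+(1-c)\delta_{ts},\qquad \langle y_t,y_s\rangle/d=\dot C_{ts}:=\dot c+(1-\dot c)\delta_{ts}.$$

As in that work, the width limit precedes $T\to\infty$. Implicit constants do not depend on $T$ or on positions. "With high probability" (whp) means with probability tending to one.

## 3 A Basis: Rotary Attention Gradients at Initialization

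Define
$$g=c\sqrt\lambda,\qquad h=\sqrt{\lambda c(1-c)},\qquad \beta=g^2+h^2=\lambda c,\qquad \Gamma_{ts}=C_{ts}\kappa(t-s).$$

**Theorem 3.1 (Backward gain, proof in Appendix C).** *As $d,d_h\to\infty$, the logits converge in law to*
$$G_{ts}=gF(t-s)+hP_t(t-s)+hR_s(t-s)+(1-c)\sigma^2z_{ts}. \tag{1}$$
*Here $F,P_t,R_s$ are centered stationary Gaussian sequences with covariance $\kappa\ln T$, the $z_{ts}$ are standard Gaussians, and all are independent. The gain $\mathbb E_{W_V}\sum_t\|\dot x_t\|^2/\sum_t\|y_t\|^2$ converges in law, and its mean converges, to those of*
$$
\chi=\frac1T\sum_{t,t'}\dot C_{tt'}\langle a_t,a_{t'}\rangle+\frac{(1-c)\sigma^4}{T}\Big[\sum_t\operatorname{tr}(J_t\Gamma J_t)+\sum_{t,t'}\dot C_{tt'}\Gamma_{tt'}\langle J_t,J_{t'}\rangle_F\Big]. \tag{2}
$$

The three terms are the V, Q and K paths. For $\kappa\equiv1$, the expectation of (2) is the recurrence of Anonymous (2026, Theorem 3.3).

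Each term is nonnegative, and the V path contains $\dot c$ times the *mean squared key load*
$$S=\frac1T\sum_s\Big(\sum_ta_{ts}\Big)^2.$$
This quantity equals one if every key receives the same total attention. It drives the explosion below $\lambda=2$.

## 4 Transition in Backward: Explosion Before Concentration

Set $\lambda_{\rm mean}(c)=\lambda_{\rm typ}(c)=2$ for $c\le1/2$. For $c>1/2$, set
$$
\lambda_{\rm mean}(c)=\frac{2}{c^2+c\sqrt{3(1-c^2)}},\qquad
\lambda_{\rm typ}(c)=\frac{2}{\big(c+\sqrt{c(1-c)}\big)^2}. \tag{3}
$$
On $(1/2,1)$ these satisfy $\lambda_{\rm mean}<\lambda_{\rm typ}<2$.

**Theorem 4.1 (Sharp thresholds, proof in Appendix D).** *Use RoPE with $b\asymp T$, and fix $\lambda>0$. There is $\varepsilon>0$ such that the following hold as $T\to\infty$.*

1. *If $\lambda<\lambda_{\rm mean}(c)$, then $\mathbb E\chi=O(1)$. If $\lambda_{\rm mean}(c)<\lambda<2$, then $\mathbb E\chi\ge T^\varepsilon$.*
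2. *If $\lambda<\lambda_{\rm typ}(c)$, then $\chi$ is bounded in probability. If $\lambda_{\rm typ}(c)<\lambda<2$, then $\chi\ge T^\varepsilon$ whp.*
3. *If $\lambda>2$, then $\chi\ge\varepsilon\ln T$ whp.*

Part 1 rests on a power law for the overlap of two rows. Define
$$A=1+\beta/2,\qquad B=\beta+g^2,\qquad \zeta=\beta-(B-A)_+^2/B. \tag{4}$$

**Theorem 4.2 (Overlap exponent, proof in Appendices D.2–D.3).** *Let $b\asymp T$ and $\lambda<2$. There is $\delta>0$ such that, for $m=|t-t'|\ge1$,*
$$\mathbb E\|a_t\|^2\lesssim T^{-\delta},\qquad \mathbb E\langle a_t,a_{t'}\rangle\lesssim T^{-1}(T/m)^{\zeta}.$$
*Uniformly for $m\ge T^{1-\delta}$, also $\mathbb E\langle a_t,a_{t'}\rangle\ge T^{-1-o(1)}(T/m)^\zeta$.*

By the first bound, attention is diffuse throughout both polynomial regimes of Theorem 4.1. Monitoring the average self-overlap would not detect them.

### 4.1 An upper reference for all token correlations

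The thresholds are not monotone in $c$:

| $c$ | $\le0.5$ | $0.6$ | $0.7$ | $0.85$ | $0.95$ | $\to1$ |
|---|---|---|---|---|---|---|
| $\lambda_{\rm mean}$ | 2 | 1.679 | 1.475 | 1.335 | 1.412 | 2 |
| $\lambda_{\rm typ}$ | 2 | 1.684 | 1.491 | 1.373 | 1.466 | 2 |

With $c=\cos\phi$, the denominator of $\lambda_{\rm mean}$ is $\frac12+\cos(2\phi-60^\circ)$. Hence $\min_c\lambda_{\rm mean}=4/3$, attained at $c=\sqrt3/2$. The sharp reference for expected gain over all correlations is therefore
$$\sigma_{qk,+}=\big(\tfrac43\ln T\big)^{1/4}.$$
At $T=4096$ this is $1.82$, against $2.02$ for $(2\ln T)^{1/4}$. Likewise $\min_c\lambda_{\rm typ}=24-16\sqrt2$, attained at $c=(2+\sqrt2)/4$. The strictest requirement thus comes from strongly correlated tokens, and a check on uncorrelated first-layer inputs misses it.

## 5 Explosion at Every $\lambda$ under Slow Rotation

The next bound applies to any choice of frequencies.

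**Theorem 5.1 (Cost of low frequencies, proof in Appendix E).** *Fix $\lambda>0$. There is $\varepsilon=\varepsilon(\lambda,c)>0$ such that for all large $T$, every law $\pi$, and every integer $1\le m\le T$,*
$$\ln\mathbb E\chi\ \ge\ \mathbb E\ln\chi\ \ge\ \varepsilon\,\pi([0,1/m])\ln T-\ln(2T/m)+\ln\dot c .$$

**Large bases.** For RoPE with $b\ge T$, we have $\pi([0,1/T])=\ln(b/T)/\ln b$. Taking $m=T$ shows that $\mathbb E\chi\to\infty$ for every $\lambda>0$ whenever $b/T\to\infty$. The growth is polynomial if $b\ge T^{1+\eta}$ for a fixed $\eta>0$. It is also polynomial if a fixed fraction of the planes is left unrotated.

**Geometric frequencies are extremal.** Bounded expected gain at any one $\lambda>0$ forces
$$\pi([0,1/m])\lesssim \ln(2T/m)/\ln T\qquad\text{for all }m\le T.$$
RoPE with $b=2T$ meets this bound up to a constant at every $m$, and has a positive threshold by Theorem 4.1. Up to a constant, no schedule with a positive threshold can put more mass on low frequencies.

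## 6 Conclusion and Discussion

With correlated tokens and gradients, backward stability depends on how attention is shared among keys, which RoPE controls. A base comparable to the context length preserves the reference $(2\ln T)^{1/4}$ for $c\le1/2$. Covering every $c$ in expectation requires $(\frac43\ln T)^{1/4}$.

These are asymptotic results for one layer of full attention with prescribed geometry. We have not treated causal masks, fixed head dimension, $b\ll T$, the thresholds themselves, or $\lambda=2$. We report no experiments, and the effect on trained models remains to be measured.

## A Additional Related Work

**Backward propagation.** We take the symmetric geometry and the reduction to attention and Jacobian overlaps from Anonymous (2026). That paper obtains divergence from the self-overlap of the Jacobian. In the diffuse regime, it controls the full gain when $T\dot c$ is bounded or $c=0$, which leaves out our setting even without RoPE. Chen et al. (2026) prove a Jacobian transition for identity projections.

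**RoPE.** Chowdhury (2026) argues from rotational invariance that RoPE does not affect position bias at initialization. That invariance concerns single logits, whereas our effect comes from their correlations. The kernel $\kappa$ and its decay are familiar. Men et al. (2024) use it to bound the base from below, and it gives the mean of the otherwise independent logits of Wang et al. (2026). Liu (2026) bounds the base through phase considerations. Bruno et al. (2026) study forward scaling limits that include RoPE and correlated tokens. We know of no earlier QK threshold for backward gain with RoPE.

**Log-correlated fields.** Our comparison, tilting and truncation arguments are standard tools of multiplicative chaos (Rhodes & Vargas, 2014). Typical multifractal exponents of a single Gibbs measure go back to Chamon et al. (1996). Fyodorov (2009) studies their averaged counterparts and calls the correction from normalization *pre-freezing*. Setting $h=0$ formally in $1-\zeta$ recovers his exponent. Our problem involves $T$ coupled Gibbs measures, and its thresholds arise from the interaction of the three fields in (1).

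## B Anatomy of the Two Thresholds

This section gives intuition and is not used in the proofs.

Two queries at distance $m$ share the parts of $F$ and $R_s$ that vary on scales longer than $m$. If softmax denominators were constant, their overlap would be $T^{-1}(T/m)^{g^2+h^2}$. Its sum over $m$ stays bounded exactly when $\beta=\lambda c<1$. This holds for all $\lambda<2$ exactly when $c\le1/2$.

For larger $c$, the events that dominate this calculation would give a window of $m$ keys more than unit mass. Normalization prevents this and lowers the exponent from $\beta$ to $\zeta$. The equation $\zeta=1$ gives $\lambda_{\rm mean}$.

A layer samples many copies of $P_t$ and $R_s$, but only one $F$. Its window averages typically stop at $\sqrt2\ln(T/m)$. This cap gives the exponent $1+h^2-(\sqrt2-g)^2$. The equation $g+h=\sqrt2$ gives $\lambda_{\rm typ}$.

## C Proofs for Gradients at Initialization

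*Proof of Theorem 3.1.* The logits are normalized sums over independent planes, with uniformly bounded moments. They converge to a centered Gaussian array with
$$\operatorname{Cov}(G_{ts},G_{t's'})=\sigma^4C_{tt'}C_{ss'}\,\kappa(t-s-t'+s').$$
Expanding $C_{tt'}C_{ss'}$ gives (1).

Let $X$ have rows $x_t^\top$. Differentiation gives $\dot x_t=W_V\dot v_t+W_Q\dot q_t+W_K\dot k_t$, where $\dot G_t=J_tXW_Vy_t$ and
$$\dot v_s=\sum_ta_{ts}y_t,\qquad \dot q_t=\sum_s\frac{\dot G_{ts}O_{s-t}k_s}{\sqrt{d_h}},\qquad \dot k_s=\sum_t\frac{\dot G_{ts}O_{t-s}q_t}{\sqrt{d_h}}.$$
Let $\Pi$ project onto the span of the tokens. In every $L^p$, we have $x_u^\top W_Vy_t=O(\sqrt d)$ and $q_u^\top O_nk_s=O(\sqrt{d_h})$. Thus $\langle x_u,\dot x_t\rangle=O(\sqrt d)$, and $\|\Pi\dot x_t\|=O(1)$ is negligible.

The vectors $\dot v,\dot q,\dot k$ depend only on the projected weights $\Pi W$. Given these, $\|(I-\Pi)\dot x_t\|^2$ equals $(\|\dot v_t\|^2+\sigma^2\|\dot q_t\|^2+\sigma^2\|\dot k_t\|^2)/d$ times a chi-squared variable with $d-T$ degrees of freedom. Moreover $k_s^\top O_{u-s}k_u/d_h\to\sigma^2\Gamma_{su}$ in $L^2$, and likewise for queries. Up to $o(d)$ in $L^1$, therefore,
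$$\sum_t\|\dot x_t\|^2=d\sum_{t,t'}\dot C_{tt'}\langle a_t,a_{t'}\rangle+\sigma^4\sum_t\dot G_t^\top\Gamma\dot G_t+\sigma^4\sum_{t,t'}\Gamma_{tt'}\langle\dot G_t,\dot G_{t'}\rangle .$$
Since $J_t\mathbf 1=0$, we have $\mathbb E_{W_V}\dot G_t\dot G_{t'}^\top=d(1-c)\dot C_{tt'}J_tJ_{t'}$. Dividing by $Td$ yields (2), a bounded continuous function of $G$. Both convergence claims follow. ∎

**Two bounds on the gain.** The K path is nonnegative by the Schur product theorem, and $\Gamma\succeq(1-c)I$. Hence
$$\chi\ge\dot c\,S+\frac{(1-c)^2\sigma^4}{T}\sum_t\|J_t\|_F^2. \tag{5}$$
From $0\preceq J_t\preceq\operatorname{Diag}(a_t)$ we get $0\le\langle J_t,J_{t'}\rangle_F\le\langle a_t,a_{t'}\rangle$. Column $s$ of $J_t$ has $\ell^1$ norm at most $2a_{ts}$, so $\operatorname{tr}(J_t\Gamma J_t)\le4\|a_t\|^2$. Hence
$$\chi\le\frac1T\sum_{t,t'}\big(1+5\sigma^4|\kappa(t-t')|\big)\langle a_t,a_{t'}\rangle. \tag{6}$$

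## D Proofs for the Thresholds

Let $K_r(n)=\int_{1/r}^1\cos(n\omega)\,d\omega/\omega$. Splitting the integral at $1/|n|$ gives $K_r(n)=\ln\frac r{1+|n|}+O(1)$ for $|n|=O(r)$. For $b\asymp T$ and $|n|=O(T)$, it follows that
$$\kappa(n)\ln T=\Lambda(n)+O(1),\qquad \Lambda(n):=\ln\frac{T}{1+|n|}.$$
The average of $\Lambda(\cdot-v)$ over an interval $I$ is $\Lambda(|I|\vee\operatorname{dist}(v,I))+O(1)$. For $t'=t+m$ with $m\ge1$, up to $O(1)$,
$$
\begin{aligned}
\operatorname{Cov}(G_{tu},G_{tv})&=\beta\Lambda(u-v)+(\lambda-\beta)\delta_{uv}\ln T,\\
\operatorname{Cov}(G_{tu},G_{t'v})&=(g^2+h^2\delta_{uv})\Lambda(v-u-m).
\end{aligned}\tag{7}
$$
We write
$$\ell=\ln(T/m),\qquad w_{ts}=e^{G_{ts}-\sigma^4/2}/T,\qquad Z_t(I)=\sum_{s\in I}w_{ts},\qquad Z_t=Z_t([1,T]).$$

### D.1 Gaussian Estimates

We use two results of Kahane (1985) and Robert & Vargas (2010), in the form given by Rhodes & Vargas (2014, Theorems 2.1, 2.5, 2.11 and 2.12).

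- For a centered Gaussian vector $X$, weights $p_u\ge0$, and convex $f$ of polynomial growth, $\mathbb Ef(\sum_up_ue^{X_u-\operatorname{Var}X_u/2})$ does not decrease when the covariance increases entrywise.
- For $0<\theta<2$, the total-mass martingale of the chaos on $[0,1]$ with kernel $\theta\ln_+(1/|x-y|)$ is uniformly integrable. Its limit has finite moments of all orders $p<2/\theta$, including all negative orders.

**Lemma D.1.** *Let $0<\theta<2$ and $p<2/\theta$. If $(X_u)_{u\le N}$ is centered Gaussian with covariances at most $\theta\ln\frac N{1+|u-v|}+O(1)$, then*
$$\mathbb E\Big(\frac1N\sum_ue^{X_u-\operatorname{Var}X_u/2}\Big)^p=O(1).$$
*The expected logarithm of this average is also $O(1)$.*

*Proof.* Jensen's inequality covers $p\in[0,1]$. Otherwise $z^p$ is convex. Write
$$\ln_+(1/r)=(1-r)_++\int_1^\infty(1-ry)_+\,dy/y.$$
Truncating at $y=N$ defines a term of the chaos martingale, with kernel at least $\theta\ln\frac1{r+1/N}$. After adding an independent Gaussian constant of bounded variance, this field dominates $X_{\lceil Nx\rceil}$ in covariance. Apply the comparison above, then conditional Jensen to pass to the martingale limit. For $p<0$, first replace $z^p$ by $(z+\eta)^p$ and let $\eta\downarrow0$. The last claim follows from $p=\pm1$. ∎

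**Lemma D.2.** *Let $(X_u)_{u\le N}$ be centered Gaussian with variances $\ln N+O(1)$ and covariances at most $\ln\frac N{1+|u-v|}+O(1)$. For $\tau\ge\sqrt2$,*
$$\mathbb E\langle\operatorname{softmax}(\tau X),X\rangle\ge(\sqrt2-o(1))\ln N.$$
*Also $\max_uX_u\ge(\sqrt2-o(1))\ln N$ whp.*

*Proof.* The left side is the derivative of the convex function $\tau\mapsto\mathbb E\ln\sum_ue^{\tau X_u}$. By Lemma D.1, this function is $(1+\tau^2/2)\ln N+O(1)$ at each $\tau<\sqrt2$. Compare with secants just below $\sqrt2$. The maximum dominates the softmax average, and concentrates on scale $\sqrt{\ln N}$. ∎

**Lemma D.3.** *Let $\Phi(X)=\prod_j(\sum_{u\in I_j}e^{X_u})^{p_j}$ with $\sum_j|p_j|=O(1)$. Changing the covariance of a centered Gaussian vector $X$ by $O(1)$ entrywise changes $\mathbb E\Phi(X)$ by a bounded factor.*

*Proof.* With $p=\sum_j|p_j|$, we have $\sum_{u,v}|\partial_{uv}\Phi|\le(p^2+2p)\Phi$. Thus $\ln\mathbb E\Phi$ has bounded derivative along Gaussian interpolation. ∎

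**Lemma D.4.** *(a) If all covariances of a centered Gaussian vector $X$ are at least $v$, and $p_u>0$, then*
$$\mathbb E\ln\sum_up_ue^{X_u-\operatorname{Var}X_u/2}\le\ln\sum_up_u-v/2.$$
*(b) Let $Z$ be the total of $O(\ln T)$ such sums, with variances $O(\ln T)$. If their expected logarithms are uniformly at most $o(\ln T)$, then $\mathbb E\ln_+Z=o(\ln T)$.*

*Proof.* (a) Replace $X$ by $\sqrt\tau X$. By integration by parts, the $\tau$-derivative is $-\frac12$ times an average of covariances. Integrate over $[0,1]$.

(b) Each logarithm is an $O(\sqrt{\ln T})$-Lipschitz function of standard Gaussians. The largest deviation from the means therefore has expectation $O(\sqrt{\ln T\ln\ln T})$. ∎

### D.2 Upper Bounds in Theorem 4.2

Let $q=\min(1,A/B)$. Direct substitution gives $\zeta=2+h^2-2qA+q^2B$.

**Localization.** Cover the keys by $O(T/m)$ intervals $I$ of length $n=\lceil m/20\rceil$. For each $I$, choose an interval $I^*$ of $\lfloor T/20\rfloor$ keys at distance at least $T/20$ from $I$ and $I\pm m$. It exists for large $T$, since the three excluded intervals cover at most $9T/20+O(1)$ keys. For $s\in I$,
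$$a_{ts}\le w_{ts}\,Z_t(I)^{q-1}Z_t(I^*)^{-q},$$
and the same holds in row $t'$.

By (7) and Lemma D.3, the expected product of these two bounds may be computed, up to a constant factor, in the following model.

- The logits on $I^*$ keep their joint law and are independent of those on $I$.
- On $I$, we have $G_{tu}=L+X_u$ and $G_{t'u}=L'+X'_u$, with $(L,L')$ independent of $(X,X')$.
- $L$ and $L'$ have variance $\beta\ell$ and covariance $g^2\ell$.
- $X$ and $X'$ each have covariance $\beta K_m(u-v)+(\lambda-\beta)\delta_{uv}\ln T$. Their cross-covariance is $\vartheta\delta_{uv}$, with $\vartheta=h^2\ell$.

This model exists because $h^2\ell\le(\lambda-\beta)\ln T$.

The factors from $I^*$ contribute $O(1)$, by Cauchy–Schwarz and Lemma D.1 with $\theta=\lambda$. Also $\mathbb Ee^{q(L+L')}=e^{q^2B\ell}$. With $\psi_s(X)=e^{X_s}(\sum_{u\in I}e^{X_u})^{q-1}$, we obtain
$$\sum_{s\in I}\mathbb Ea_{ts}a_{t's}\lesssim(Te^{\sigma^4/2})^{-2q}e^{q^2B\ell}f(h^2\ell),\qquad f(\vartheta):=\mathbb E\sum_{s\in I}\psi_s(X)\psi_s(X'). \tag{8}$$

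**Decoupling the rows.** Let $p,p'$ be the softmax vectors of $X,X'$, and let $\rho=1-q$. Then $\partial_u\psi_s=\psi_s(\delta_{us}-\rho p_u)$, so interpolation gives
$$f'(\vartheta)=\mathbb E\sum_s\psi_s(X)\psi_s(X')\big(1-\rho p_s-\rho p'_s+\rho^2\langle p,p'\rangle\big).$$
As a function of $s$, the product $\psi_s(X)\psi_s(X')$ is proportional to $p_sp'_s$. Since $\sum_sp'_sp_s^2\ge\langle p,p'\rangle^2$ and $\rho^2\le\rho$, the second term in the bracket outweighs the fourth after summation. Hence $f'\le f$, and
$$f(h^2\ell)\le e^{h^2\ell}\sum_s(\mathbb E\psi_s)^2.$$

**One row.** Number $I$ from $1$ to $n$, and put $\Sigma_k=\sum_{u\le k}e^{X_u}$ and $\eta_k=\mathbb Ee^{X_k}\Sigma_k^{q-1}$. Stationarity makes $\eta_k$ nonincreasing. Every $s$ is an endpoint of a subinterval of length $N=\lceil n/2\rceil$. Stationarity and reflection symmetry thus give $\mathbb E\psi_s\le\eta_N$. Moreover,
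$$N\eta_N\le\sum_{k\le N}\eta_k\le\mathbb E\int_0^{\Sigma_N}z^{q-1}dz\le\frac1q\big(ne^{(\sigma^4-\beta\ell)/2}\big)^q.$$
So (8) is $\lesssim n^{-1}e^{(h^2-2qA+q^2B)\ell}$. There are $O(e^\ell)$ intervals and $n^{-1}\lesssim e^\ell/T$. This proves $\mathbb E\langle a_t,a_{t'}\rangle\lesssim e^{\zeta\ell}/T$.

**Self-overlap.** Choose $I^*$ at distance at least $T/20$ from $s$. For $0<\eta<1$, we have $a_{ts}^2\le(w_{ts}/Z_t(I^*))^{1+\eta}$. Lemmas D.3 and D.1 give $\mathbb E\|a_t\|^2\lesssim T^{-\eta+\lambda\eta(1+\eta)/2}$. The exponent is negative for small $\eta$. ∎

### D.3 Lower Bound in Theorem 4.2

Take $\delta\le\min\{1/2,(1-\lambda/2)/\beta\}$ and $m\ge T^{1-\delta}$. Fix $s$. Let $L,L'$ be the averages of rows $t,t'$ over an interval of $m$ keys containing $s$. With $\rho=(B-A)_+/B$, put
$$H=G_{ts}+G_{t's}-\rho(L+L').$$
Let $\mathbb E^H$ denote expectation under the tilt $e^H/\mathbb Ee^H$. This shifts $G_{tu}$ by $\phi_u=\operatorname{Cov}(H,G_{tu})$. By (7), up to $O(1)$,
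$$
\begin{aligned}
\tfrac12\operatorname{Var}H&=\sigma^4+(\beta-2\rho B+\rho^2B)\ell,\qquad \phi_s=\sigma^4+(\beta-\rho B)\ell,\\
\phi_u&=\beta\Lambda(u-s)+g^2\Lambda(u-s+m)-\rho B\Lambda(m\vee|u-s|)\qquad(u\ne s).
\end{aligned}
$$

**The denominators.** For $u\ne s$, let $r=\operatorname{dist}(u,\{s,s-m\})$. If $r\ge m/2$, then $\phi_u=(1-\rho)B\Lambda(r)+O(1)$. Otherwise $\phi_u\le(1-\rho)B\ell+\beta(\Lambda(r)-\ell)+O(1)$. Since $(1-\rho)B\le A$ and $\beta<A$, both cases give $\phi_u\le A\Lambda(r)+O(1)$.

Split these keys into $O(\ln T)$ intervals $I$, each with a scale $r_0$ such that $1+r\asymp r_0$ on $I$ and $|I|\lesssim r_0$. Covariances on $I$ are at least $\beta\Lambda(r_0)-O(1)$. Lemma D.4(a) gives
$$\mathbb E^H\ln Z_t(I)\le(-1+A-\beta/2)\Lambda(r_0)+O(1)=O(1).$$
For the remaining key, $\mathbb E^H\ln w_{ts}\le(\lambda/2-1)\ln T+\beta\ell+O(1)\le O(1)$. Lemma D.4(b) now gives $\mathbb E^H\ln_+Z_t=o(\ln T)$. Row $t'$ is handled identically, with $s+m$ in place of $s-m$.

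**Change of measure.** Jensen's inequality yields
$$\ln\mathbb Ea_{ts}a_{t's}\ge\mathbb E^H\ln(a_{ts}a_{t's})-\tfrac12\operatorname{Var}H\ge-2\ln T+(\beta-\rho^2B)\ell-o(\ln T).$$
Since $\beta-\rho^2B=\zeta$, summing over $s$ finishes the proof. ∎

### D.4 Expected Gain

Let $\lambda<2$. If $\zeta<1$, then (6) and Theorem 4.2 give
$$\mathbb E\chi\lesssim T^{-\delta}\ln T+\frac1T\sum_{m=1}^{T}\Big(1+\ln\frac Tm\Big)\Big(\frac Tm\Big)^\zeta=O(1). \tag{9}$$
If $\zeta>1$, the lags in $[T^{1-\delta},2T^{1-\delta}]$ give $\mathbb ES\ge T^{\delta(\zeta-1)-o(1)}$, and (5) applies.

It remains to compare $\zeta$ with $1$. Put $y_\pm=(c\pm\sqrt{3-3c^2})/2$, so that $y_+\le1$ and $y_-\le1/2$. If $\beta<1$, then $\zeta<1$ and $\lambda<\lambda_{\rm mean}$. If $\beta\ge1$, then $c>1/2$ and $B>A$, and
$$B(1-\zeta)=A^2-B(1+h^2)=(1-\beta y_+)(1-\beta y_-).$$
The last factor is positive because $\beta<2$, and $\beta y_+=\lambda/\lambda_{\rm mean}$. This proves Theorem 4.1(1). ∎

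### D.5 Typical Gain Below the Threshold

Let $\lambda<\lambda_{\rm typ}$. By Appendix D.4 we may assume $\beta\ge1$. Then $c>1/2$, $g^2>1/2$ and $g+h<\sqrt2$. Choose $\alpha\in(\sqrt2,2g)$ such that
$$\zeta':=\beta-(2g-\alpha)^2/2<1.$$
This is possible because the expression equals $1+h^2-(\sqrt2-g)^2$ at $\alpha=\sqrt2$.

Write $\bar F(D)$ for the average of $F$ over $D$. Let $\mathcal E_M$ be the event that $\bar F(D)\le\alpha\ln(T/|D|)+M$ for all dyadic intervals $D$ of length at most $T$ that meet $[-T,T]$. Each condition fails with probability $\lesssim e^{-\alpha M}(|D|/T)^{\alpha^2/2}$. Since $\alpha^2>2$, a union bound gives $\mathbb P(\mathcal E_M^c)\lesssim e^{-\alpha M}$.

Given $t$, $t'=t+m$ and $s$, take the dyadic $D\ni t-s$ with $m/2<|D|\le m$. Put $\tau=2g-\alpha$ and $H=G_{ts}+G_{t's}-\tau\bar F(D)$. Then
$$\mathbf 1_{\mathcal E_M}a_{ts}a_{t's}\lesssim_M T^{-2}e^{\tau\alpha\ell-\sigma^4}\,e^H/(Z_tZ_{t'}).$$
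Tilting by $e^H$ shifts the logit of key $u$ in either row by at least $(B-\tau g)\Lambda(m\vee|u-s|)-O(1)$. This is bounded below, since $\tau g\le2g^2\le B$. Lemma D.1 therefore gives $\mathbb E^H(Z_tZ_{t'})^{-1}=O(1)$.

Also $\frac12\operatorname{Var}H=\sigma^4+(\beta-2\tau g+\tau^2/2)\ell+O(1)$. Hence
$$\mathbb E\,\mathbf 1_{\mathcal E_M}\langle a_t,a_{t'}\rangle\lesssim_M T^{-1}e^{\zeta'\ell}.$$
Summing as in (9) shows that $\mathbb E\mathbf 1_{\mathcal E_M}\chi$ is bounded for each $M$. Thus $\chi$ is bounded in probability. ∎

### D.6 Typical Gain Above the Threshold

Let $\lambda_{\rm typ}<\lambda<2$, so that $\nu:=\sqrt2-g$ lies in $(0,h)$. Fix $\delta\in(0,1)$ with
$$\beta+\frac{\lambda-\beta+3h^2\delta}{1-\delta}<2,$$
and put $m=\lfloor T^{1-\delta}\rfloor$. Take $\lfloor T/2m\rfloor$ consecutive blocks $D$ of $m$ offsets in $[1,T/2]$, and consider only rows $t>T/2$. Bars denote averages over $D$.

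**The numerators.** For fixed $t$ and $D$, consider the field
$$X_s=G_{ts}+h\bar R_s-g\bar F-h\bar P_t,\qquad s\in t-D.$$
Its covariance is
$$\beta\ln\frac m{1+|s-s'|}+\big((\lambda-\beta)\ln T+3h^2\ell\big)\delta_{ss'}+O(1).$$
By the choice of $\delta$, Lemma D.1 applies with every negative $p$. Markov's inequality and a union bound over at most $T^2$ pairs $(t,D)$ give, whp and simultaneously,
$$\sum_{s\in t-D}w_{ts}e^{h\bar R_s}\ge T^{-o(1)}\exp\big(g\bar F+h\bar P_t-A\ell+\tfrac32h^2\ell\big). \tag{10}$$
From now on, $D$ is the block that maximizes $\bar F$. Lemma D.2, applied to the block averages, gives $\bar F\ge(\sqrt2-o(1))\ell$ whp.

**The mass of the shared field.** Put $\mathcal M(I)=T^{-1}\sum_{n\in I}e^{gF(n)-g^2\ln T/2}$ and $p=\sqrt2/g<2/g^2$. Up to $O(1)$, the covariance of $F$ on $I$ is $\ln(T/|I|)+K_{|I|}$. Lemmas D.3 and D.1 give
$$\mathbb E\mathcal M(I)^p\lesssim(|I|/T)^{p+g^2p(1-p)/2}=(|I|/T)^{1+p\nu^2/2}.$$
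A union bound over dyadic intervals shows that, whp,
$$\mathcal M(I)\le T^{o(1)}(|I|/T)^{\nu^2/2}\quad\text{for all intervals }I\subset[-T,T]. \tag{11}$$
Condition on an $F$ that satisfies (11) and the lower bound on $\bar F$.

**The denominators.** The $\bar P_t$ are independent, with variance $\ell+O(1)$. So whp the set $\mathcal T=\{t>T/2:\nu\ell\le\bar P_t\le\nu\ell+1\}$ has at least $T^{1-o(1)}e^{-\nu^2\ell/2}$ elements.

Condition also on all $\bar P_t$. For $t\in\mathcal T$, the mean of $P_t(n)$ is $\nu\Lambda(m\vee\operatorname{dist}(n,D))+O(1)$. Since $\ln_+Z_t$ is convex in $P_t$, its expectation can only increase if we keep this mean and restore the unconditioned covariance.

Split the offsets of row $t$ into $O(\ln T)$ intervals $I$, each with a scale $r$ such that $m\vee\operatorname{dist}(n,D)\asymp r$ on $I$ and $|I|\lesssim r$. The remaining Gaussian field has covariances at least $h^2\Lambda(r)-O(1)$ on $I$. By (11) and Lemma D.4(a),
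$$\mathbb E\ln Z_t(t-I)\le-\tfrac12(h-\nu)^2\Lambda(r)+o(\ln T)\le o(\ln T).$$
Lemma D.4(b) and Markov's inequality show that, whp, $Z_t\le T^{o(1)}$ for at least half of the rows in $\mathcal T$.

**The key load.** Sum (10) over these rows, and use $\sqrt2g-A=-(\nu^2+h^2)/2$. This gives, whp,
$$\frac1T\sum_{t,s}a_{ts}e^{h\bar R_s}\ge T^{-o(1)}e^{(h^2+h\nu-\nu^2)\ell}.$$
Since $D$ depends only on $F$, Markov's inequality gives $T^{-1}\sum_se^{2h\bar R_s}\le T^{o(1)}e^{2h^2\ell}$ whp. By Cauchy–Schwarz,
$$S\ge T^{2\delta\nu(h-\nu)-o(1)}\quad\text{whp}.$$
Together with (5) and Appendix D.5, this proves Theorem 4.1(2). ∎

### D.7 Concentrated Regime

Let $\lambda>2$ and $\mu=\sqrt{2/\lambda}$. Fix a row and write $G_s=\sigma^2\langle e,(z_s,z'_s)\rangle$. Here $e$ is a unit vector with first coordinate $1-c$, and $z'_s$ is a standard Gaussian determined by $(F,P,R)$. Put $\xi_s=(z_s,z'_s)/\sqrt{\ln T}$.

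A union bound gives $\mathbb E\max_s\|\xi_s\|^2\le2+o(1)$. Lemma D.2 gives $\mathbb E\sum_sa_s\langle e,\xi_s\rangle\ge\sqrt2-o(1)$. Therefore $\mathbb E\sum_sa_s\|\xi_s-\sqrt2e\|^2\to0$, and in particular
$$\mathbb E\sum_sa_s\Big|\frac{z_s}{(1-c)\sigma^2}-\mu\Big|\to0.$$
Integrate $\sum_sz_sa_s^j$ by parts in $z$ alone. For $j=1,2$, with errors in $L^1$,
$$j\,\mathbb E_z\sum_sa_s^j(1-a_s)=\mu\,\mathbb E_z\sum_sa_s^j+o(1).$$
Thus $V_t:=\sum_sa_{ts}^2(1-a_{ts})$ satisfies $\mathbb E_zV_t\to\mu(1-\mu)/2$ in $L^1$, uniformly in $t$.

Given $(F,P,R)$, the $V_t\in[0,1]$ are independent. Their average therefore tends to $\mu(1-\mu)/2$ in probability. Finally,
$$\|J_t\|_F^2\ge\sum_sa_{ts}^2(1-a_{ts})^2\ge V_t^2,$$
so (5) proves Theorem 4.1(3). ∎

## E Proof for General Frequencies

*Proof of Theorem 5.1.* Put $\varpi=\pi([0,1/m])$. Since $S\ge1$, we may assume $\varpi>0$.

**Rows are not one-hot.** Let $\theta=\min\{1,\lambda(1-c)^2\}$. Integration by parts and $|\Gamma_{su}|\le1$ give
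$$\mathbb E\langle a_t,G_t\rangle=\sigma^4\,\mathbb E(1-a_t^\top\Gamma a_t)\le2\sigma^4(1-\mathbb E\|a_t\|^2).$$
The entropy of $a_t$ is at most $\ln T$, so $\langle a_t,G_t\rangle\ge\ln(T^{-1}\sum_se^{G_{ts}})$. By (1), the row is the sum of independent coordinates of variance $\theta\ln T$ and an independent centered remainder. Removing the remainder by Jensen's inequality and applying Lemma D.1, we get $\mathbb E\langle a_t,G_t\rangle\ge\frac\theta2\ln T-O(1)$. Hence, for large $T$ and every $\pi$,
$$1-\mathbb E\|a_t\|^2\ge\varepsilon_0:=\theta/(5\lambda).$$

**Nearby queries share preferences.** Split each $R_s$ into independent parts, with $R_s^{\rm lo}$ carrying the frequencies in $[0,1/m]$. For an interval $I$ of $m$ rows starting at $t_0$, put
$$\xi_s=\frac{R_s^{\rm lo}(t_0-s)}{\sqrt{\varpi\ln T}},\qquad p_s^I=\frac1m\sum_{t\in I}a_{ts}.$$
Each $\xi_s$ is standard Gaussian and independent of the logits of other keys. For $t\in I$, we have $\operatorname{Cov}(\xi_s,G_{ts})\ge\frac h2\sqrt{\varpi\ln T}$, because $\cos1>1/2$. Integration by parts gives
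$$\Delta:=\mathbb E\sum_sp^I_s\xi_s\ge\tfrac12h\varepsilon_0\sqrt{\varpi\ln T}.$$

**Shared preferences force uneven load.** By Cauchy–Schwarz and Jensen,
$$\|p^I\|^2\sum_se^{\Delta\xi_s}\ge\Big(\sum_sp^I_se^{\Delta\xi_s/2}\Big)^2\ge\exp\Big(\Delta\sum_sp^I_s\xi_s\Big).$$
Hence $\mathbb E\ln\|p^I\|^2\ge\Delta^2/2-\ln T$.

Take $\lfloor T/m\rfloor\ge T/2m$ disjoint intervals $I$. Then $S\ge(m^2/T)\sum_I\|p^I\|^2$, and the AM–GM inequality gives
$$\mathbb E\ln S\ge\tfrac18h^2\varepsilon_0^2\,\varpi\ln T-\ln(2T/m).$$
The theorem follows from (5). ∎
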